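\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}

\title{Clearance Bounds for Safe Navigation near Hover with\\ Learned $SE(3)$ Hamiltonian Dynamics and Bounded Inputs}
\author{Claude}
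\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that navigates with a learned model needs room to absorb both modeling errors and external disturbances. Li, Duong, and Atanasov proved that, for a rigid body with constant mass matrix, a clearance proportional to their combined magnitude suffices. This paper shows that the two should be counted differently. We consider translation-invariant learned models on $SE(3)$ with a controllable linearization at hover, allowing state-dependent mass, underactuation, and input limits. Let $\delta$ bound the disturbance, and let $\mu$ bound the model error and its Lipschitz constant. Assume that both bounds are known and small, that the state is measured exactly, and that the robot starts near hover with room for an initial transient. We construct a reference governor that safely follows every continuous path with clearance at least $C\rho$ and converges to within $C\rho$ of the goal. An index $n$ of the linearization determines $\rho$: it is $0$ for $n=0$, $\delta(\mu^{1/n}+\delta^{1/(2n-1)})$ for $n=1,2,3$, and $\delta$ otherwise. In particular, model error alone costs no clearance after the start. We complement the design with lower bounds. For a quadrotor with limited thrust, torque, and velocities, the order $\delta(\delta+\mu)$ is optimal among all causal controllers.
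\end{abstract}

\noindent\textbf{Index Terms:} reference governors, learned dynamics, underactuated robots, performance limitations

\section{Introduction}

Whether a robot can be trusted in a narrow passage depends on how far it may be pushed from its planned path. When its dynamics are learned from data, a deviation has two causes: the error of the model and forces from the environment. A safety guarantee must cover both, using only the inputs that the actuators can deliver.

Accurate models can be learned by building mechanical structure into a neural network. Duong et al.\ \cite{duong21,duong24} learn Hamiltonian dynamics on $SE(3)$ and other Lie groups and control them by energy shaping. Reference governors \cite{bemporad,garone,arslan} add obstacle avoidance to such a controller by limiting the motion of its set point. Our starting point is the main theorem of Li, Duong, and Atanasov \cite[Thm.~2]{li22}, which combines the two. It assumes a constant mass matrix and a bound $\delta_{\mathbf d}$ on one signal that collects the model error and the residual caused by underactuation. For suitable initial states, it guarantees safety on paths with clearance proportional to $\delta_{\mathbf d}$, and convergence to a ball of the same radius. Input limits are not considered. More recently, Leung and Par\'e \cite{leung} obtained probabilistic safety for learned energy functions, assuming that a barrier program stays feasible.

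Stronger guarantees are known for fully actuated systems. Funnel control keeps uncertain robots within prescribed tubes \cite{kdf}, with asymptotic convergence \cite{verginis}, or with input limits under feasibility conditions \cite{das}. For quadrotors, Lee et al.\ \cite{lee} and Lapandi\'c et al.\ \cite{lapandic} achieve small tracking errors but do not enforce a prescribed input bound. Invariant-set and reachability methods \cite{schitz,huang} certify error tubes for a given controller. These works do not determine how the smallest attainable clearance depends on the disturbance and on the model error.

The techniques closest to ours come from high-gain control. Willems \cite{willems} studies disturbance attenuation by high gain in linear systems. Levant and Livne \cite{levant} use weighted homogeneity to compute the accuracy of sliding-mode controllers under disturbances and fluctuations of the relative degree. Our scaling argument is of the same kind. Removing static model error by integral action is classical \cite{desoer}. Our lower bounds draw on three further known ideas: zeros limit disturbance rejection \cite{seron}, small perturbations create fast zeros \cite{sastry,hauser}, and quadratic drift obstructs small-time controllability \cite{beauchard}.

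In this paper, we separate the disturbance bound $\delta$ from a Lipschitz bound $\mu$ on the model error. The error may change the relative degree and make the true system non-minimum phase. We use a governor that adjusts both the set point and the time scale of the controller from distance measurements. For a translation-invariant model with controllable linearization at hover, small known $\delta$ and $\mu$, and exact state feedback, it needs a path clearance of the following order, where $n$ is the index in Def.~\ref{def:index}:
\begin{equation}\label{eq:rho}
\begin{array}{c|ccccc}
n&0&1&2&3&\infty\\ \hline
\rho(\delta,\mu)\rule{0pt}{2.6ex}&\;0\;&\;\delta^2+\delta\mu\;&\;\delta^{4/3}+\delta\mu^{1/2}\;&\;\delta^{6/5}+\delta\mu^{1/3}\;&\;\delta\;
\end{array}
\end{equation}
The robot must start near hover, at a point with clearance of order $\rho(\delta+\mu,\mu)$. By comparison, treating the model error as a disturbance in \cite{li22} gives a clearance of order $\delta+\mu$ along the whole path.

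Our main \textbf{contribution} is this tracking guarantee with bounded inputs (Thm.~\ref{thm:main}). For fully actuated systems without input limits, it removes the restrictions of \cite[Thm.~2]{li22} to constant mass, small disturbances, small initial states, and sufficient clearance (Cor.~\ref{cor:full}). We also prove lower bounds for every index $n\ge1$, under conditions stated in Thm.~\ref{thm:lower}. For a quadrotor, which has $n=1$, we prove that no causal controller with limited inputs and velocities improves on the order $\delta(\delta+\mu)$ (Thm.~\ref{thm:quad}).

\section{Problem Statement}

A rigid body has position $p\in\R^3$, orientation $R\in SO(3)$, body-frame generalized velocity $\zeta\in\R^6$, and input $u\in\R^m$. Its learned model consists of a mass matrix $M\succ0$, a potential $\cU$, and an input matrix $B$, with Hamiltonian $\frac12\zeta^\top M\zeta+\cU$ and control wrench $Bu$. As in \cite{li22}, the model is translation invariant: $M$, $\nabla\cU$, and $B$ may depend on $R$ but not on $p$.

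Write $R=R^*\exp(\hat\theta)$, where $R^*$ is a hover orientation and $\hat\theta a=\theta\times a$, and let $q=(p,\theta)$. For $\norm\theta\le1$ we have $\zeta=E(\theta)\dot q$ with $E$ smooth and invertible. Hamilton's equations are then the Euler--Lagrange equations with mass matrix $E^\top ME$ and force $E^\top Bu$. Solving them for $\ddot q$ gives an acceleration of the form
\begin{equation}\label{eq:F}
F(\theta,\dot q,u)=f(\theta)+\Gamma(\theta)[\dot q,\dot q]+G(\theta)u,
\end{equation}
where $\Gamma(\theta)$ is bilinear and $G=E^{-1}M^{-1}B$. Our design applies to any model of the form \eqref{eq:F}. The true system is
\begin{equation}\label{eq:true}
\ddot q=F(\theta,\dot q,u)+\Delta(q,\dot q,u)+d(t),
\end{equation}
with unknown model error $\Delta$ and measurable disturbance $d$. Given a hover input $u^*$ and any $\beta\in(0,1]$, we express limits on attitude, velocity, and input by the envelope
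\[
\cE=\{(q,\dot q,u):\ \norm\theta\le\beta,\ \norm{\dot q}\le\beta,\ \norm{u-u^*}\le\beta\}.
\]
The obstacle set $\cO\subset\R^3$ is unknown, and $\cF=\R^3\setminus\cO$. The robot measures $(q,\dot q)$ and the distance $\bar d(p,\cO)=\min\{\inf_{a\in\cO}\norm{p-a},d_{\max}\}$ at its own position. This distance is $1$-Lipschitz in $p$.

\begin{problem}\label{prob}
Given a continuous path $r:[0,1]\to\operatorname{int}(\cF)$ with $r(0)=p(t_0)$, find a feedback controller that keeps \eqref{eq:true} in $\cE$, keeps $p(t)$ in $\cF$, and drives $p(t)$ to a ball around $r(1)$. The radius of the ball and the clearance required of the path should be as small as possible.
\end{problem}

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $F$ and $\beta$ and may change from line to line. They never depend on $\delta$, $\mu$, the path, the obstacles, or the controller parameters $g$ and $\eps$ introduced below.

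\section{Learned $SE(3)$ Hamiltonian Dynamics near Hover}

In this section, we describe the property of the learned model that determines the clearance, and then state our assumption on its error.

\subsection{Actuation index}

Let $v=u-u^*$, $K=\partial_\theta F(0,0,u^*)$, and $Y=G(0)$.

\begin{assumption}\label{asp:model}
The functions $f,\Gamma,G$ are $C^2$ on $\norm\theta\le1$, $F(0,0,u^*)=0$, and the linearization $\ddot q=K\theta+Yv$ is controllable.
\end{assumption}

The remainder $h(\theta,\dot q,v)=F-K\theta-Yv$ is the sum of three terms: $f(\theta)+G(\theta)u^*-K\theta$, whose derivative is $O(\norm\theta)$, the term $\Gamma(\theta)[\dot q,\dot q]$, and $(G(\theta)-G(0))v$. Hence, for $\norm\theta,\norm{\theta'}\le1$,
\begin{equation}\label{eq:rem}
\norm{h(\theta,\dot q,v)-h(\theta',0,v')}\le C\Big[(\norm\theta+\norm{\theta'}+\norm{v'})\norm{\theta-\theta'}+\norm\theta\norm{v-v'}+\norm{\dot q}^2\Big].
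\end{equation}

The transfer matrix of the linearization from $v$ to $p$ depends only on the square $\lambda$ of the Laplace variable. Denote it by $\Pi(\lambda)$. It equals $Y_p/\lambda+O(\lambda^{-2})$ for large $\lambda$, where $Y_p$ consists of the three position rows of $Y$.

\begin{definition}\label{def:index}
A number $\lambda\in\mathbb C$ is a \emph{zero} if some nonzero row vector $\mathbf c=(\mathbf c_p,\mathbf c_\theta)\in\mathbb C^6$ satisfies $\mathbf cY=0$ and $\mathbf cK=\lambda\mathbf c_\theta$. The \emph{actuation index} is $n=\infty$ if a zero exists. Otherwise, it is the integer $n$ for which the third singular value of $\Pi(\lambda)$ has exact order $|\lambda|^{-n-1}$ as $\lambda\to\infty$.
\end{definition}

Thus $n=0$ exactly when there is no zero and $Y_p$ has rank $3$. This includes all fully actuated systems. Further examples are given in Sec.~\ref{sec:quad}. For a set point $g\in\R^3$, let $p_e=p-g$ and $x=(p_e,\theta)$.

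\begin{lemma}\label{lem:form}
Suppose that there is no zero. There are integers $n_1,n_2,n_3\ge0$, linear coordinates $(x_{ij},\chi)$ of $x$ with $1\le i\le3$ and $0\le j\le n_i$, and a feedback $v=Lx+W(w,v_s)$ with $W$ invertible and $w\in\R^3$, in which the linearization reads
\begin{equation}\label{eq:form}
\ddot x_{ij}=x_{i,j+1}+l_{ij}^\top p_e\quad(j<n_i),\qquad \ddot x_{in_i}=w_i,\qquad \ddot\chi=\Psi\chi+B_sv_s+L_sp_e.
\end{equation}
Here $(x_{10},x_{20},x_{30})$ is an invertible linear function of $p_e$, and the possibly empty pair $(\Psi,B_s)$ is controllable. Moreover, $n=\max_in_i\le3$.
\end{lemma}

\begin{proof}
We use Morse's canonical form \cite{morse}. By changes of state, input, and output coordinates, state feedback, and output injection, every linear system without feedthrough becomes a direct sum of four parts: one with neither inputs nor outputs, an observable one without inputs, a controllable one without outputs, and a family of single-input single-output integrator chains.

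Apply this to the triple $([0\ K],Y,[I\ 0])$. The absence of zeros says that its Rosenbrock matrix has full row rank at every $\lambda$. The transformations preserve this property, which excludes the first two parts and leaves one chain for each of the three outputs. Let their lengths be $n_i+1$. Undoing the output injection adds terms linear in $p_e$, and in the last equation of each chain we absorb these into the feedback. This gives \eqref{eq:form}.

The transformations multiply $\Pi$ on either side by matrices with invertible limits at infinity, so $n=\max_in_i$. Finally, $\sum_i(n_i+1)\le6$.
\end{proof}

\subsection{Model error and disturbance}

\begin{assumption}\label{asp:error}
There are known $\delta,\mu\ge0$ such that $\norm{d(t)}\le\delta$ and, on $\cE$, the error $\Delta$ is bounded by $\mu$ and is $\mu$-Lipschitz.
\end{assumption}

The acceleration is a smooth function of $M$, its first derivatives, $\nabla\cU$, and $B$. Small errors of $M$ in $C^2$ and of $\nabla\cU$ and $B$ in $C^1$, uniformly in $p$, therefore give a proportional $\mu$. The true system need not be translation invariant, and $\Delta$ may include drag or forces in unactuated directions. An error with no Lipschitz bound can be counted in $d$, so the disturbance model of \cite{li22} corresponds to $\mu=0$.

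The index is sensitive to small spurious couplings in a trained network. One may remove them from $F$ and add their size to $\mu$.

\section{Stabilization with Model Error and Unmatched Disturbances}

We design a controller with a set point $g$ and a time scale $\eps\in(0,1]$, and analyze its robustness and safety while these are held fixed. Assumptions~\ref{asp:model} and \ref{asp:error} are in force throughout.

\subsection{Integral control with an adjustable time scale}

Let $n<\infty$. Choose $v_s$ as a linear feedback of $(\chi,\dot\chi)$ that places all eigenvalues of $\ddot\chi=\Psi\chi+B_sv_s$ at $-1$, and call the resulting state matrix $A_s$. The input then has the form
\begin{equation}\label{eq:u}
u=u^*+K_ww+K_xx+K_d\dot x,
\end{equation}
with gains independent of $g$ and $\eps$. With $a_{il}=\binom{2n_i+3}{l}$ and an integrator state $\xi\in\R^3$, we set
\begin{equation}\label{eq:w}
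\eps\dot\xi_i=x_{i0},\qquad
\eps^{2n_i+2}w_i=-\xi_i-\sum_{j=0}^{n_i}\big(a_{i,2j+1}\eps^{2j}x_{ij}+a_{i,2j+2}\eps^{2j+1}\dot x_{ij}\big).
\end{equation}
We initialize $\xi$ so that $w(t_0)=0$. Whenever $(g,\eps)$ changes, we reset $\xi$ so that $w$ stays continuous.

For $n=\infty$, we replace \eqref{eq:w} by $\dot w=p_e$, $w(t_0)=0$. The linearization augmented with $w$ is controllable. Indeed, a left eigenvector has zero $w$-component: this is immediate for a nonzero eigenvalue, and for the eigenvalue $0$ it holds because $K\theta$ does not depend on $p$. The Hautus test thus reduces to Assumption~\ref{asp:model}. We choose the gains in \eqref{eq:u} so that the closed-loop matrix $A_s$ of $(w,x,\dot x)$ has all eigenvalues at $-1$. In this case we fix $\eps=1$ and read every power of $\eps$ as $1$.

\subsection{Robustness analysis}

The analysis is centered at an equilibrium of the true system. The controller does not need to know this equilibrium.

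\begin{lemma}\label{lem:eq}
If $\mu$ is small enough, then for every $g$ there is a pair $(\bar\theta,\bar w)$, independent of $\eps$, such that $\bar x=(0,\bar\theta)$ and $\bar v=K_w\bar w+K_x\bar x$ satisfy
\[
F(\bar\theta,0,u^*+\bar v)+\Delta((g,\bar\theta),0,u^*+\bar v)=0 .
\]
The pair has norm at most $C\mu$ and is $C\mu$-Lipschitz in $g$.
\end{lemma}

\begin{proof}
Set $p_e=0$ and $\dot x=0$ in \eqref{eq:u}, and consider the linear map $N(\theta,w)=K\theta+Yv$ on $\R^6$. For $n<\infty$, \eqref{eq:form} shows that a vector in its kernel has all $x_{ij}=0$, $w=0$, and $A_s(\chi,0)=0$. For $n=\infty$, it satisfies $A_s(w,x,0)=0$. In both cases it vanishes, so $N$ is invertible.

We seek a fixed point of $(\theta,w)\mapsto-N^{-1}(h+\Delta)$. By \eqref{eq:rem}, this map is $\frac12$-Lipschitz on a small ball of fixed radius when $\mu$ is small. Its value at the origin has norm at most $C\mu$, and it is $C\mu$-Lipschitz in $g$. The contraction principle gives the claims.
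\end{proof}

Let $\tilde x=x-\bar x$, $\tilde w=w-\bar w$, and $\tilde v=v-\bar v$. For $n<\infty$, define the scaled errors
\begin{equation}\label{eq:z}
z_{i,2j}=\eps^{2j}\tilde x_{ij},\quad z_{i,2j+1}=\eps^{2j+1}\dot x_{ij}\quad(j\le n_i),\qquad z_{i,2n_i+2}=\eps^{2n_i+2}\tilde w_i,
\end{equation}
and put $z_f=(z_{il})$ and $z_s=\eps^2(\tilde\chi,\dot\chi)$. Let $A_f$ be block diagonal, with the companion matrices of $(s+1)^{2n_i+3}$ as blocks. For $n=\infty$, let $z_s=(\tilde w,\tilde x,\dot x)$ and omit $z_f$.

For $\bullet\in\{f,s\}$, the matrix $A_\bullet+\frac12I$ is Hurwitz, so there is $P_\bullet\succ0$ with $z^\top P_\bullet A_\bullet z\le-\frac12z^\top P_\bullet z$. Write $\norm z_\bullet=(z^\top P_\bullet z)^{1/2}$, and scale the matrices $P_\bullet$, independently of $\eps$, so that
\begin{equation}\label{eq:V}
\cV:=\max\{\norm{z_f}_f,\norm{z_s}_s\}\ \ge\ \norm{p-g}.
\end{equation}
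Finally, let $\nu=4n$ for $n\in\{1,2,3\}$ and $\nu=2$ for $n\in\{0,\infty\}$.

\begin{theorem}\label{thm:iss}
There are $\eta,\bar\eps\in(0,1]$ and $\kappa\ge1$, depending only on $F$ and $\beta$, with $\bar\eps=1$ if $n=\infty$, such that the following statements hold whenever $0<\eps\le\bar\eps$ and $\mu\le\eta\eps^{2n}$.
\begin{enumerate}
\item[(a)] If $(g,\eps)$ is held fixed from time $t'$ and $\max\{\cV(t'),\kappa\delta\eps^2\}\le\eta\eps^\nu$, then the closed-loop solution exists for all $t\ge t'$, stays in $\cE$, and satisfies
\begin{equation}\label{eq:iss}
\cV(t)\le\max\{e^{-(t-t')/8}\,\cV(t'),\ \kappa\delta\eps^2\}.
\end{equation}
\item[(b)] After a switch to $(g',\eps')$ with $0<\eps'\le\min\{2\eps,\bar\eps\}$, the new value of $\cV$ is at most $\kappa(\cV+\norm{g'-g})$.
\item[(c)] If $p=g$ and $w=0$, then $\cV\le\kappa(\norm\theta+\norm{\dot q}+\mu\eps^2)$.
\end{enumerate}
\end{theorem}

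\begin{proof}
The proof is given in Appendix~\ref{app:iss}.
\end{proof}

The model error does not appear in \eqref{eq:iss}. It only limits how small $\eps$ may be. This is why it multiplies $\delta$ in \eqref{eq:rho}.

\subsection{Safety analysis}

We now choose $\eps$ so that the robot stays within a prescribed distance $b$ of $g$. For fixed $\mu$, define
\[
\eps_*(\delta)^2=\begin{cases}0,&n=0,\\ \max\{(\mu/\eta)^{1/n},(4\kappa^2\delta/\eta)^{1/(2n-1)}\},&n=1,2,3,\\ 1,&n=\infty,\end{cases}
\]
and
\begin{equation}\label{eq:sched}
b_*(\delta)=4\kappa^2\delta\,\eps_*(\delta)^2,\qquad \bar b=\eta\bar\eps^{\,\nu},\qquad \eps(b,\delta)=\max\{\eps_*(\delta),(b/\eta)^{1/\nu}\}.
\end{equation}
The functions $\eps_*$, $b_*$, and $\eps(b,\cdot)$ are nondecreasing, and $b_*(\delta)\le C\rho(\delta,\mu)$. Fix $\delta_0>0$ so small that $\delta+\mu\le\delta_0$ implies
\[
4\kappa^2(\delta+\mu)\le\eta,\qquad \eps_*(\delta+\mu)\le\bar\eps,\qquad b_*(\delta+\mu)\le\bar b .
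\]
For $\gamma\in\{\delta,\delta+\mu\}$ we then have
\begin{equation}\label{eq:floor}
4\kappa^2\gamma\,\eps(b,\gamma)^2\le b\qquad\text{whenever } b_*(\gamma)\le b\le\bar b .
\end{equation}
If $\eps(b,\gamma)=\eps_*(\gamma)$, this is the definition of $b_*$. Otherwise $n<\infty$ and $b=\eta\eps^\nu$, so \eqref{eq:floor} reads $4\kappa^2\gamma\le\eta\eps^{\nu-2}$. This follows from the choice of $\delta_0$ if $n=0$, and from $\eps\ge\eps_*(\gamma)$ if $n\ge1$.

\begin{proposition}\label{prop:safe}
Let $\delta+\mu\le\delta_0$, $b>0$, and $b_*(\delta)\le b\le\bar b$. Hold $g$ and $\eps=\eps(b,\delta)$ fixed from a time $t'$ with $\cV(t')\le b$. Then the system stays in $\cE$ and $\norm{p(t)-g}\le b$, so it is safe if $b<\bar d(g,\cO)$. Moreover, $\cV(t'+T_s)\le b/(4\kappa)$ for $T_s=8\ln(4\kappa)$.
\end{proposition}

\begin{proof}
By \eqref{eq:sched} and the choice of $\delta_0$, we have $0<\eps\le\bar\eps$, $\mu\le\eta\eps^{2n}$, and $b\le\eta\eps^\nu$. By \eqref{eq:floor}, $\kappa\delta\eps^2\le b/(4\kappa)$. Now apply Thm.~\ref{thm:iss}(a) and \eqref{eq:V}.
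\end{proof}

\section{Safe Tracking using a Set-Point and Time-Scale Governor}

In this section, we address Problem~\ref{prob} with a governor that acts at the times $t_k=t_0+kT_s$. Its state is a path parameter $\sigma_k$ and a radius $b_k$. On $[t_k,t_{k+1})$ the controller uses $g_k=r(\sigma_k)$ and $\eps_k=\eps(b_k,\delta)$. The set point advances by a variant of the projected-goal rule in \cite{arslan,li22}.

\begin{definition}\label{def:gov}
Let $\psi(y)=\min\{\bar b,\bar d(y,\cO)/8\}$, $\sigma_0=0$, and $b_0=\psi(p(t_0))$. The \emph{local safe zone} $\mathcal{LS}_k$ is the closed ball of radius $b_k/(2\kappa)$ around $g_k$. The \emph{governor update} is
\[
\sigma_{k+1}=\max\{\sigma\in[\sigma_k,1]: r([\sigma_k,\sigma])\subset\mathcal{LS}_k\},\qquad
b_{k+1}=\begin{cases}\psi(p(t_{k+1})),&\sigma_k<1,\\ \max\{b_*(\delta),\tfrac34b_k\},&\sigma_k=1.\end{cases}
\]
\end{definition}

Near obstacles, the steps become shorter and, down to the limit $\eps_*$, the controller becomes faster.

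\begin{theorem}\label{thm:main}
Let the learned model satisfy Assumption~\ref{asp:model}, and let $\rho$ be given by \eqref{eq:rho} for its actuation index. There are $\delta_0,C>0$, depending only on $F$ and $\beta$, with the following property. Suppose that Assumption~\ref{asp:error} holds with $\delta+\mu\le\delta_0$, that the path in Problem~\ref{prob} satisfies
\begin{equation}\label{eq:clear}
\min_{\sigma\in[0,1]}\bar d(r(\sigma),\cO)\ge C\rho(\delta,\mu),\qquad \bar d(r(0),\cO)\ge C\rho(\delta+\mu,\mu),
\end{equation}
and that $\norm{\theta(t_0)}+\norm{\dot q(t_0)}\le\min\{1,\bar d(r(0),\cO)\}/C$. Then the system \eqref{eq:true}, with the controller \eqref{eq:u} and the governor in Def.~\ref{def:gov}, stays in $\cE$ and has $p(t)\in\cF$ for all $t\ge t_0$. The governor reaches $\sigma_N=1$ at a finite time $t_N$, and
\begin{equation}\label{eq:conv}
\norm{p(t)-r(1)}\le C\max\{\rho(\delta,\mu),\,e^{-(t-t_N)/C}\},\qquad t\ge t_N .
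\end{equation}
If $r$ is rectifiable with arc length $s$, then $t_N-t_0\le C\big(1+\int_r ds/\min\{1,\bar d(\cdot,\cO)\}\big)$.
\end{theorem}

\begin{proof}
Write $\bar d(\cdot)=\bar d(\cdot,\cO)$, $b_*=b_*(\delta)$, and $d_{\min}=\min_\sigma\bar d(r(\sigma))>0$. Let $\cV_k$ be the function \eqref{eq:V} for $(g_k,\eps_k)$. For large $C$, the hypotheses give
\[
d_{\min}\ge10b_*,\qquad b_0\ge b_*(\delta+\mu),\qquad \norm{\theta(t_0)}+\norm{\dot q(t_0)}\le b_0/(2\kappa).
\]
We prove by induction that $b_k>0$ and
\begin{equation}\label{eq:ind}
\cV_k(t_k)\le b_k,\qquad b_*\le b_k\le\min\{\bar b,\bar d(g_k)/7\}.
\end{equation}
For $k=0$, \eqref{eq:floor} with $\gamma=\delta+\mu$ gives $\kappa\mu\eps_0^2\le b_0/4$. Hence $\cV_0(t_0)\le b_0$ by Thm.~\ref{thm:iss}(c). The bounds on $b_0$ are immediate.

Assume \eqref{eq:ind} for $k$. By Prop.~\ref{prop:safe}, the system is safe and in $\cE$ during step $k$, with $\norm{p-g_k}\le b_k$ and $\cV_k(t_{k+1})\le b_k/(4\kappa)$. We claim that
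\[
\tfrac34b_k\le b_{k+1}\le\tfrac54b_k .
\]
For $\sigma_k=1$ this follows from the update rule. For $\sigma_k<1$ it holds because $b_k=\psi(p(t_k))$, $\psi$ is $\frac18$-Lipschitz, and $\norm{p(t_{k+1})-p(t_k)}\le2b_k$. In particular $\eps_{k+1}\le2\eps_k$, and Thm.~\ref{thm:iss}(b) yields
\[
\cV_{k+1}(t_{k+1})\le\kappa\Big(\frac{b_k}{4\kappa}+\frac{b_k}{2\kappa}\Big)=\tfrac34b_k\le b_{k+1}.
\]
If $\sigma_k=1$, then $g_{k+1}=g_k$ and $b_*\le b_{k+1}\le b_k$, which completes the step. If $\sigma_k<1$, then
\[
8b_{k+1}\le\bar d(p(t_{k+1}))\le\bar d(g_{k+1})+b_{k+1},\qquad \bar d(p(t_{k+1}))\ge\bar d(g_k)-b_k\ge\tfrac67d_{\min}.
\]
The first chain gives the upper bound in \eqref{eq:ind}. The second gives $b_{k+1}\ge\min\{\bar b,d_{\min}/10\}\ge b_*$. This proves \eqref{eq:ind}, and with it safety and the envelope constraint for all time.

While $\sigma_k<1$, the radius of $\mathcal{LS}_k$ is at least $\min\{\bar b,d_{\min}/10\}/(2\kappa)$. By uniform continuity of $r$, each step either reaches $1$ or increases $\sigma_k$ by at least a fixed amount. So there is a first $N$ with $\sigma_N=1$. For $k\ge N$ we have $b_k\le\max\{b_*,(3/4)^{k-N}\bar b\}$, which proves \eqref{eq:conv}.

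For $k\le N-2$, the arc $r([\sigma_k,\sigma_{k+1}])$ reaches the boundary of $\mathcal{LS}_k$, so its length is at least $b_k/(2\kappa)$. It lies within $2b_k$ of $p(t_k)$, so $\psi\le\frac54b_k$ on it. Summing over these arcs gives $N\le1+\frac52\kappa\int_rds/\psi$, and the time bound follows.
\end{proof}

If $\delta=0$ or $n=0$, the first condition in \eqref{eq:clear} is void and $p(t)\to r(1)$ exponentially, despite the model error. When $\eps_*=0$, the gains in \eqref{eq:w} grow without bound after the goal is reached, although the input stays in $\cE$.

The next statement covers the fully actuated setting of \cite[Thm.~2]{li22}. Results of this type are also available from funnel control \cite{kdf,verginis}. We include it to make the comparison with \cite{li22} explicit.

\begin{corollary}\label{cor:full}
Let $M$, $\cU$, $B$ be smooth functions on $SE(3)$, with $M^{-1}$ bounded and $B$ invertible. Suppose that the input is unconstrained and that the true system differs from the model by a wrench with a known bound of any size. For every initial state and every path as in Problem~\ref{prob}, there is a controller that keeps $p(t)\in\cF$ and makes $p(t)$ converge exponentially to $r(1)$.
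\end{corollary}

\begin{proof}
Take $R^*=R(t_0)$, so that $\theta(t_0)=0$. Since $G$ is invertible, feedback gives $\ddot q=\Lambda^2v+d$ for any $\Lambda>0$, where $\norm d\le\delta$ on $\norm\theta\le1$ for some $\delta$ independent of $\Lambda$. In the time variable $\Lambda t$, the model is $F=v$, which has $n=0$. The disturbance bound becomes $\delta/\Lambda^2$, the initial velocity becomes $\dot q(t_0)/\Lambda$, and $\mu=0$. Thm.~\ref{thm:main} applies for large $\Lambda$.
\end{proof}

\section{Lower Bounds on Clearance and Accuracy}

We now examine the exponents in \eqref{eq:rho}. The following bounds hold even for controllers that know the true model.

\begin{theorem}\label{thm:lower}
Let $F$ satisfy Assumption~\ref{asp:model} and have index $n\ge1$. Let $0<\delta+\mu\le1$.
\begin{enumerate}
\item[(a)] Let $n<\infty$ and $\norm v\le v_{\max}$. There are constant $\Delta$ and $d$ obeying Assumption~\ref{asp:error} such that every trajectory starting with $\theta=0$, $\dot q=0$ has $\sup_t\norm{p(t)-p(t_0)}\ge c(\delta+\mu)^2$. Here $c$ also depends on $v_{\max}$.
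\item[(b)] Let $n<\infty$. There is a model of the form \eqref{eq:F}, with the same linearization as $F$, for which the conclusion of (a) holds with $c(\delta+\mu)^{1+1/(2n-1)}$ and without any input bound.
\item[(c)] Let $\delta>0$, and read $\mu^{1/\infty}$ as $1$. There are an error $\Delta$ and a rule generating $d$ from the past trajectory, both obeying Assumption~\ref{asp:error}, with the following property. Every resulting trajectory that eventually stays in $\cE$ with $\norm h\le\delta/8$ has
\[
\limsup_{t\to\infty}\norm{p(t)-r(1)}\ge c\,\delta\mu^{1/n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

To interpret (a) and (b), take a constant path at the center of a ball of free space. For $n=1,2,3$, the quantity $\rho(\delta+\mu,\mu)$ has order $(\delta+\mu)^{1+1/(2n-1)}$. The initial clearance in \eqref{eq:clear} thus has optimal order for every model with $n=1$, and for some model with any given linearization of index $2$ or $3$. When $\mu=0$, the same holds for the path clearance.

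Part (c) addresses the term $\delta\mu^{1/n}$ in \eqref{eq:conv}. Its condition on $h$ is void for a linear model. For a nonlinear model, it holds whenever $(\theta,\dot q,v)$ stays within $c\sqrt\delta$ of hover. We do not claim that every individual vehicle needs the clearance \eqref{eq:rho}, since a controller might exploit its nonlinear terms. Also, the systems constructed in Thm.~\ref{thm:lower} need not be Hamiltonian. Neither reservation applies to the quadrotor bound below.

\section{Application to Quadrotor Dynamics}\label{sec:quad}

Consider a quadrotor of unit mass and inertia $J$ whose center of mass is $p_c=p+\ell Re_3$:
\begin{equation}\label{eq:quad}
\ddot p_c=TRe_3-g_0e_3+d_p,\qquad \dot R=R\hat\omega,\qquad J\dot\omega=J\omega\times\omega+\tau .
\end{equation}
Here $g_0$ is the gravitational acceleration, $u=(T,\tau)$, and $d=(d_p,0)$. For every $\ell$ this is a Hamiltonian system on $SE(3)$ with controllable linearization at $R^*=I$, $u^*=(g_0,0)$.

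For $\ell=0$, the linearization is $\ddot p=(g_0\theta_2,-g_0\theta_1,T-g_0)$, $\ddot\theta=J^{-1}\tau$, and $n=1$. Other indices arise from simple modifications.
\begin{itemize}
\item If $\ell\ne0$, the functional $\mathbf cq=p_1+\ell\theta_2$ gives the zero $g_0/\ell$, so $n=\infty$.
\item If $\ell=0$, $J$ is diagonal, and the roll torque also produces a force along the roll axis, there is still no zero. The horizontal block of $\Pi$ has norm of order $|\lambda|^{-1}$ and determinant of order $|\lambda|^{-4}$, so $n=2$.
\item A body with $\ell=0$, $J=I$, force $(u_1,u_2,u_3)$, and torque $(u_4-u_2,u_4+2u_1,u_4)$ has $n=0$ with only four inputs. A zero would make $\mathbf c_\theta$ an eigenvector of $\operatorname{diag}(-g_0,-2g_0,0)$ whose entries sum to zero, which is impossible.
\end{itemize}

From now on, the learned model is \eqref{eq:quad} with $\ell=0$, and the true system has an offset $\ell\ge0$. The error is $\Delta=(-\ell\ddot Re_3,0)$, where $\ddot R=R(\hat\omega^2+\hat{\dot\omega})$ is a smooth function of $(\theta,\dot\theta,\tau)$. Hence there is $C_J>0$ such that Assumption~\ref{asp:error} holds whenever $C_J\ell\le\mu$. We impose the limits
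\begin{equation}\label{eq:lim}
0\le T\le\bar T,\qquad\norm\tau\le\bar\tau,\qquad\norm\omega\le\bar\omega,\qquad\norm{\dot p}\le\bar s,
\end{equation}
with positive bounds and $\bar T>g_0$. They hold on $\cE$ when $\beta$ is small. Thm.~\ref{thm:main} therefore achieves clearance and accuracy $C\delta(\delta+\mu)$ within these limits.

\begin{theorem}\label{thm:quad}
There is $c>0$, depending only on the learned quadrotor and the limits \eqref{eq:lim}, with the following property. Let $\delta>0$, $\mu\ge0$, and $a=c\,\delta(\delta+\mu)$. There are $\ell\in[0,\mu/C_J]$, a duration $S$, and a rule generating a piecewise constant disturbance of norm $\delta$ from the past trajectory, such that no trajectory of \eqref{eq:quad} obeying \eqref{eq:lim} has $|p_1|\le a$ throughout a time interval of length $S$.

Consequently, no causal controller obeying \eqref{eq:lim} guarantees an ultimate position error below $a$, or safe passage through a sufficiently long straight gap with clearance $a$.
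\end{theorem}

\begin{proof}
By \eqref{eq:lim}, $|\ddot R_{13}|\le\Omega:=\bar\omega^2+\norm{J^{-1}}(\bar\tau+\norm J\bar\omega^2)$. Take $c=\min\{1/(73\Omega\bar T),1/(4C_J\bar T)\}$.

\emph{Case $\mu\le\delta$.} Here $a<\delta^2/(36\Omega\bar T)$. Let $\ell=0$, and let $d_p=\pm\delta e_1$ alternate in sign on intervals of length $t_1$, where $t_1^2=8\delta/(9\Omega\bar T)$. Suppose that $|p_1|\le a$ for a time $S=4t_1$. This time contains three consecutive intervals.

On each interval, the second difference of $p_1$ at its endpoints and midpoint equals $t_1^2/4$ times a weighted average of $\ddot p_1=TR_{13}\pm\delta$. This average thus has magnitude at most $16a/t_1^2<\delta/2$. So each interval contains an interior time at which $|R_{13}|>\delta/(2\bar T)$ and $R_{13}$ has the sign opposite to the disturbance.

At the middle one of these three times, $R_{13}$ differs by more than $\delta/\bar T$ from its linear interpolant between the other two. But the interpolation error is at most $\Omega(3t_1)^2/8=\delta/\bar T$, a contradiction.

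\emph{Case $\mu>\delta$.} Let $\ell=\mu/C_J$, so that $a\le\ell\delta/(2\bar T)$. Put $y=e_1^\top p_c=p_1+\ell R_{13}$ and $t_2=4\sqrt{(a+\ell)/\delta}$. Divide time into windows of length $3t_2$. In each window, apply $d_p=\varsigma\delta e_1$, with $\varsigma=\sign y$ until the first time $t'$ at which $y=0$, and with $\varsigma=\sign\dot y(t')$ afterwards. We set $\sign0=1$.

Suppose that $|p_1|\le a$ throughout a window. Then $|y|\le a+\ell$ and
\begin{equation}\label{eq:pend}
\varsigma\ddot y=\frac T\ell\,\varsigma(y-p_1)+\delta\ge\frac\delta2+\frac T\ell\,\varsigma y .
\end{equation}
Before $t'$ we have $\varsigma y\ge0$. After $t'$, the function $\varsigma y$ starts at zero with nonnegative slope, and by \eqref{eq:pend} it is convex as long as it exceeds $-\ell\delta/(2\bar T)$. It therefore remains nonnegative. In both phases, $\varsigma y\in[0,a+\ell]$ and $\varsigma\ddot y\ge\delta/2$.

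A second difference over a phase of length $D$ now gives $\delta D^2/8\le2(a+\ell)$, that is, $D\le t_2$. The two phases cannot fill the window, so the claim holds with $S=6t_2$.

For the first consequence, place the goal on the plane $p_1=0$. For the second, take $\cO=\{p:|p_1|\ge a,\ 0\le p_2\le2\bar sS\}$ and a path along the $p_2$-axis. Its clearance is $a$, its endpoints may be far from $\cO$, and crossing the gap takes longer than $S$.
\end{proof}

\section{Conclusion}

This paper bounded the clearance needed to navigate near hover with a learned rigid-body model and limited inputs. After an initial transient, a small Lipschitz model error only restricts the speed of the controller, so its effect on the clearance vanishes with the disturbance. An index of the linearization determines the resulting bound, and the quadrotor bound $\delta(\delta+\mu)$ has optimal order. The constants were not optimized, and the design was not evaluated numerically. Measurement noise, actuator delay, and the exact clearance of individual vehicles with $n\ge2$ remain to be studied.

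\appendix

\section{Proof of Thm.~\ref{thm:iss}}\label{app:iss}

We take $\eta$ small enough for Lemma~\ref{lem:eq} to apply when $\mu\le\eta$. Subtracting the equilibrium equation from \eqref{eq:true} gives
\[
\ddot{\tilde x}=K(\theta-\bar\theta)+Y\tilde v+H+d,\qquad \tilde v=K_w\tilde w+K_x\tilde x+K_d\dot x,
\]
where $H$ is $h+\Delta$ minus its equilibrium value. In $\cE$, \eqref{eq:rem} and Lemma~\ref{lem:eq} imply
\begin{equation}\label{eq:H}
\norm H\le C\mu\big(\norm{\tilde x}+\norm{\dot x}+\norm{\tilde v}\big)+C\big(\norm{\tilde x}^2+\norm{\dot x}^2+\norm{\tilde x}\norm{\tilde v}\big).
\end{equation}
There is no term $\norm{\tilde v}^2$ or $\norm{\dot x}\norm{\tilde v}$, because of the mechanical form \eqref{eq:F}.

\paragraph*{Scaled dynamics.}
Let $n<\infty$. The position part of $\tilde x$ is $p_e$. Hence $\tilde x$ and $\tilde w$ satisfy \eqref{eq:form}, closed by the feedback for $v_s$, with the coordinates of $H+d$ added. Put $\Theta=\eps^2(\norm H+\delta+\norm{p_e})$. By \eqref{eq:z} and $\eps\le1$,
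\[
\eps\dot z_{il}=z_{i,l+1}+O(\Theta),\qquad 0\le l\le2n_i+1 .
\]
Differentiating the second equation in \eqref{eq:w} and using $x_{i0}=z_{i0}$ gives
\[
\eps\dot z_{i,2n_i+2}=-z_{i0}-\sum_{l=0}^{2n_i+1}a_{i,l+1}\,\eps\dot z_{il}=-\sum_{l=0}^{2n_i+2}a_{il}z_{il}+O(\Theta).
\]
Multiplying the equation for $(\tilde\chi,\dot\chi)$ by $\eps^2$, we arrive at
\begin{equation}\label{eq:zdyn}
\eps\dot z_f=A_fz_f+e_f,\qquad\dot z_s=A_sz_s+e_s,\qquad\norm{e_\bullet}_\bullet\le C\Theta .
\end{equation}
For $n=\infty$, the equation for $z_s$ holds with $\Theta=\norm H+\delta$.

For $n\in\{1,2,3\}$, the definition of $\cV$ gives
\begin{equation}\label{eq:size}
\norm{\tilde x}\le C\eps^{-2n}\cV,\qquad\norm{\dot x}\le C\eps^{-2n-1}\cV,\qquad\norm{\tilde v}\le C\eps^{-2n-2}\cV .
\end{equation}
For $n\in\{0,\infty\}$, all three norms are at most $C\eps^{-2}\cV$. Inserting these bounds in \eqref{eq:H}, we find a constant $C_1$ such that, in $\cE$,
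\begin{equation}\label{eq:e}
\norm{e_\bullet}_\bullet\le C_1\big(\eps^2+\mu\eps^{-2n}+\eps^{-\nu}\cV\big)\cV+C_1\delta\eps^2 .
\end{equation}
The first term in the parentheses comes from $\norm{p_e}$ and is absent when $n=\infty$.

\paragraph*{Choice of constants.}
For $n<\infty$, choose $\bar\eps\le1$ with $C_1\bar\eps^{\,2}\le1/8$. Choose $\eta$ with $3C_1\eta\le1/8$. On the set $\cV\le2\eta\eps^\nu$, each of $\norm{\tilde x}$, $\norm{\dot x}$, $\norm{\tilde v}$ is at most $C\eta$, because $\nu\ge2n+2$ for finite $n$. The same holds for $\norm{\bar\theta}$ and $\norm{\bar v}$. After decreasing $\eta$, this set therefore lies in the interior of $\cE$. On it, \eqref{eq:e} gives
\[
\norm{e_\bullet}_\bullet\le\tfrac14\cV+C_1\delta\eps^2 .
\]
Take $\kappa\ge\max\{1,8C_1\}$.

\paragraph*{Proof of (a).}
Along a solution, $\cV$ is locally Lipschitz, and almost everywhere its derivative equals that of a block attaining the maximum in \eqref{eq:V}. Suppose that $\kappa\delta\eps^2<\cV\le2\eta\eps^\nu$. Then $\norm{e_\bullet}_\bullet\le\frac38\cV$. By \eqref{eq:zdyn} and the choice of $P_\bullet$, the derivative of a maximal block is at most $-\cV/(8\eps)$ for $z_f$ and at most $-\cV/8$ for $z_s$. In both cases $\dot\cV\le-\cV/8$.

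This proves \eqref{eq:iss} for as long as $\cV\le2\eta\eps^\nu$. The right side of \eqref{eq:iss} is at most $\eta\eps^\nu$, so the level $2\eta\eps^\nu$ is never reached. The closed-loop state, including $\xi$, thus stays in a compact set on which the vector field is Lipschitz, and the solution exists for all time.

\paragraph*{Proof of (b).}
The variables $q$, $\dot q$, $w$ are continuous at a switch, and the equilibrium does not depend on $\eps$. Replacing $\eps$ by $\eps'$ therefore multiplies each scaled coordinate by $(\eps'/\eps)^l$ with $0\le l\le8$, which is at most $2^8$. By Lemma~\ref{lem:eq}, replacing $g$ by $g'$ changes $(\tilde x,\tilde w)$ by at most $C\norm{g'-g}$. All scale factors are at most $1$, so (b) holds for large $\kappa$.

\paragraph*{Proof of (c).}
Here $\tilde x=(0,\theta-\bar\theta)$ and $\tilde w=-\bar w$. For finite $n$, we have $z_{i0}=0$, and every other coordinate of $\tilde x$ or $\tilde w$ is scaled by a factor of at most $\eps^2$. Since $\norm{(\bar\theta,\bar w)}\le C\mu$, we get $\cV\le C(\norm\theta+\norm{\dot q}+\mu\eps^2)$. For $n=\infty$ this is immediate. A final increase of $\kappa$ completes the proof. \qed

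\section{Proof of Thm.~\ref{thm:lower}}\label{app:lower}

Set $t_0=0$. Take $g=p(0)$ in (a) and (b), and $g=r(1)$ in (c).

\paragraph*{Proof of (a).}
Since $1\le n<\infty$, the rank of $Y_p$ is less than $3$. Choose a unit vector $e=(e_p,0)$ with $e^\top Y=0$, and let $\Delta=\mu e$, $d=\delta e$, and $\gamma=\delta+\mu$. The input is bounded, so $\norm{\dot q}\le Ct$ and $\norm\theta\le Ct^2\le1$ on some interval $[0,t_1]$ independent of $\gamma$ and of the input. On this interval, \eqref{eq:rem} gives $|e^\top F|=|e^\top(K\theta+h)|\le C_2t^2$, where we may assume $C_2\ge3/t_1^2$. Integrating twice,
\[
e_p^\top p_e(t)\ge\gamma t^2/2-C_2t^4/12 .
\]
At $t^2=3\gamma/C_2\le t_1^2$, the right side equals $3\gamma^2/(4C_2)$.

\paragraph*{Proof of (b).}
Choose a chain in \eqref{eq:form} with $n_i=n$, and write $x_j$ for the linear functional $x_{ij}$. Let $e\in\R^6$ now be the vector with $x_0(e)=1$ on which all other coordinates of Lemma~\ref{lem:form} vanish. Take the model $K\theta+Yv+\norm{\dot q}^2e$, with $\Delta=\mu e/\norm e$ and $d=\delta e/\norm e$. Put $\gamma=(\delta+\mu)/\norm e$. The only change in \eqref{eq:form} is that $\gamma+\norm{\dot q}^2$ is added to $\ddot x_0$.

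Suppose that $\norm{p_e}\le b$ on $[0,S]$, where $S\le1$. Integrating the chain from its zero initial state gives
\[
x_0(S)=\int_0^S\Big[(S-t)\big(\gamma+\norm{\dot q}^2\big)+\frac{(S-t)^{2n}}{(2n)!}\,\dot x_n\Big]dt+O(b).
\]
Choose $C_3$ with $|\dot x_n|\le C_3\norm{\dot q}$ and $C_3^2\ge2/\norm e$. The integrand is at least
\[
(S-t)\big(\gamma+\norm{\dot q}^2-C_3S^{2n-1}\norm{\dot q}\big)\ge(S-t)\big(\gamma-\tfrac14C_3^2S^{4n-2}\big).
\]
For $S^{4n-2}=2\gamma/C_3^2\le1$, the integral is at least $\gamma S^2/4$. Since $|x_0(S)|\le Cb$, we obtain $b\ge c\gamma^{1+1/(2n-1)}$.

\paragraph*{Proof of (c).}
We first choose $\Delta$, linear in $(\theta,v)$, so that the linear system $\ddot x=K\theta+Yv+\Delta$ has a zero with $0<|\lambda|\le C\mu^{-1/n}$. For $n=\infty$, take $\Delta=0$ and any zero. Controllability excludes $\lambda=0$.

For $n<\infty$, we may assume $\mu>0$. With $x_j$ and $e$ as in (b), let
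\[
\Delta=-\lambda^{-n}\,x_n(K\theta+Yv)\,e=-\lambda^{-n}w_i\,e,\qquad\lambda=(C_4/\mu)^{1/n}.
\]
For a large enough constant $C_4$, this error obeys Assumption~\ref{asp:error}. Consider the functional $\mathbf cx=\sum_{j=0}^n\lambda^{-j}x_j$. In $\mathbf c\ddot x$ the two terms containing $w_i$ cancel, and \eqref{eq:form} shows that $\mathbf c\ddot x-\lambda\mathbf cx$ is a linear function of $p_e$ alone. Setting $p_e=0$ shows that $\lambda$ is a zero.

In either case, normalize $\norm{\mathbf c}=1$, choose $s$ with $s^2=\lambda$ and $\re s\ge0$, and put $y=\mathbf c\dot x+s\mathbf cx$. Along the true system,
\[
\dot y=sy+\mathbf cd+(\mathbf ch-\lambda\mathbf c_pp_e).
\]
Call a time window \emph{good} if, throughout it, the trajectory is in $\cE$, $\norm h\le\delta/8$, and $\norm{p_e}\le\delta/(8|\lambda|)$. On a good window, the term in parentheses has modulus at most $\delta/4$, and $|y|\le\bar y:=1+|s|(1+\delta/(8|\lambda|))$.

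Divide time into windows of length $S=8\bar y/\delta$, and measure $t$ from the start of the current window. Let $Q=\int_0^Se^{-t\re s}dt$. For $\alpha\in\{1,\mathrm i\}$, put $\phi_\alpha(t)=\re(\alpha e^{-st}\mathbf c)$. Since $\norm{\phi_1}+\norm{\phi_{\mathrm i}}\ge e^{-t\re s}$, one choice of $\alpha$ has $\int_0^S\norm{\phi_\alpha}dt\ge Q/2$. Replace $\alpha$ by $-\alpha$ if necessary, so that $\re(\alpha y(0))\ge0$. On this window apply $d=\delta\phi_\alpha^\top/\norm{\phi_\alpha}$, with $d=0$ where $\phi_\alpha=0$.

If the window were good, variation of constants would give
\[
\re\big(\alpha e^{-sS}y(S)\big)\ge\frac{\delta Q}2-\frac{\delta Q}4,\qquad\text{so}\qquad|y(S)|\ge\frac\delta4\,e^{S\re s}Q\ge\frac{\delta S}4=2\bar y .
\]
Hence no window is good. Under the hypothesis of (c), every sufficiently late window therefore contains a time with $\norm{p_e}>\delta/(8|\lambda|)\ge c\,\delta\mu^{1/n}$. \qed

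\end{document}
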